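# Locally Private Sparse Regression Given Barely Enough Samples Per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Jia and Yang (2024) showed that user-level locally private $s$-sparse regression in dimension $d$ needs few users, provided each user has enough samples to select and fit variables alone. For Gaussian design, we determine how far this extends as the number $m$ of samples per user comes down to $s$.

Let $N=n\varepsilon^2$ for $n$ users with privacy budget $\varepsilon$, and let $\Lambda=d^s\sigma^{(m-s)_+}$ for noise level $\sigma$. For fixed $s$ and $m$, up to a factor $\log d$, variable selection takes $N\asymp1+\min\{d,\Lambda\}$ in one round and $N\asymp1+\min\{d,\Lambda^{2/3}+\sigma\Lambda\}$ in two or more. The exponent $2/3$ is attained by estimating before selecting.

We also find the minimax error of coefficient estimation for every $m\ge s/2$ and every fixed number $R$ of rounds. Without noise, the squared error is $N^{-R}$ at $m=s-2$, is $N^{-2R}$ at $m=s-1$, and is nearly exponentially small at $m=s$. At $m=s+1$, the cost of selection falls from $d$ to $\log d$.

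## 1 Introduction

Under local differential privacy (LDP), sparsity does little for linear regression. With one sample per user, the number of users must grow linearly in $d$ (Wang & Xu, 2019; Zhu et al., 2023). Ma et al. (2024) removed this obstacle under user-level LDP (ULDP), where each user protects $m$ samples with a single budget. Their users first vote on variables. Fresh users then fit the elected variables locally, and the fits are averaged in two further rounds. The squared error is $s^2/(nm\varepsilon^2)$ up to logarithms.

Both stages need a user to solve a rough version of the problem alone. That paper leaves open the case of small $m$, the role of interaction, and whether selection and estimation should be coupled. This leads to our question: *What can be learned, and in how many rounds, when a user holds about as many samples as there are non-zero coefficients?*

Our contributions are the following.

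- We determine the number of users needed for selection, for every noise level and number of rounds, up to a factor $\log d$. Selecting first, with any local selector, can cost polynomially more users than estimating the norm of the coefficients first.
- We determine the estimation error in any fixed number of rounds throughout the range $m\ge s/2$. Below $m=s$, the progress per round depends on the deficit $s-m$ rather than on $s$. A deficit of one doubles the exponent.
- When users can recover the support locally and $m\ge4s$, we perform selection and estimation together in one round at the optimal rate.

**Table 1.** The noiseless case for fixed $s\ge4$. The entries $d$ are tight up to a factor $\log d$.

| Samples per user | $N$ needed for selection | Squared error in $R$ rounds, given the support |
|---|---|---|
| $s-2$ | $d$ | $N^{-R}$ |
| $s-1$ | $d$ | $N^{-2R}$ |
| $s$ | $d$ | at most $e^{-cN/\log N}$ |
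| $s+1$ | $\log d$ | at most $e^{-cN/\log N}$ |

Section 2 gives the model, earlier work and the lower bounds. Section 3 gives matching algorithms. All proofs are in the appendices.

## 2 ULDP Sparse Regression with Few Local Samples

### 2.1 Preliminaries

Each user holds an independent copy of $(X,y)$, where
$$y=X\beta+\sigma z .$$
The entries of $X\in\mathbb R^{m\times d}$ and $z\in\mathbb R^m$ are independent standard Gaussians, and $\sigma\in[0,1]$ is known. The parameter lies in the set $\Omega$ of vectors whose support $S$ has size $s$ and which satisfy $1/2\le|\beta_j|\le1$ on $S$.

We write $X_A$ for the columns indexed by $A$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for $L^2$ and operator norms. Throughout, $0<\varepsilon\le1$ and
$$N=n\varepsilon^2,\qquad k=s-m,\qquad \Lambda=d^s\sigma^{(m-s)_+}\quad(0^0=1).$$

**Definition 2.1 ($R$-round protocol).** The users are divided in advance into $R$ groups. Each user sends one message through a channel $Q$ satisfying $Q(\cdot\mid X,y)\le e^\varepsilon Q(\cdot\mid X',y')$ for all pairs of data sets. The channel may depend on public randomness and on the messages of earlier groups.

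Taking $R=n$ gives the sequential model of Ma et al. A protocol *selects* if it outputs $S$ with probability at least $2/3$ for every $\beta\in\Omega$.

In the selection theorems, constants depend only on $s$ and $m$. In the estimation theorems they depend only on $R$, except that they may also depend on $s$ when $k=1$.

### 2.2 Related Work

The closest works are Ma et al. (2024) and, for sparse means, Kent et al. (2024). Both place the benefit of multiple samples at about $m\gtrsim s\log d$. The negative result of Ma et al. for smaller $m$ uses binary responses, so it does not cover accurate real-valued ones. Neither paper's lower bounds depend on the number of rounds.

Without privacy, $s+1$ noiseless Gaussian measurements identify a fixed $s$-sparse vector (Baron et al., 2009). We show that with one fewer, $o(d/\varepsilon^2)$ users cannot make up the difference. Feldman & Ghazi (2017) found an exponential gain from one extra sample for statistical queries over finite fields. Amiraz et al. (2021) study voting among machines that cannot recover a support alone.

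Smith et al. (2017) and Dagan & Feldman (2020) study the need for interaction in locally private convex optimization. For scalar means, one round loses little or nothing (Joseph et al., 2019; Lau & Scarlett, 2026). We know of no earlier result giving the exponent $2/3$ or the rates near $m=s$.

Our lower bounds use the information inequality of Duchi et al. (2018), Fisher information under LDP (Barnes et al., 2020), and the decomposition of Efron & Stein (1981). Appendix A.3 adapts velocity averaging from kinetic theory (Golse et al., 1988). Lemma 3.1 is a form of sparse vector aggregation (Zhou et al., 2022), and Lemma 3.3 follows the phase estimation scheme of Kitaev (1995).

### 2.3 Minimax Lower Bounds

Put
$$\Gamma_1=1+\min\{d,\Lambda\},\qquad\Gamma_2=1+\min\{d,\Lambda^{2/3}+\sigma\Lambda\}.$$

**Theorem 2.2 (Selection lower bound).** *Fix $s\ge2$ and $m\ge1$, and let $d$ be large. A protocol that selects, in any number of rounds, has $N\gtrsim\Gamma_2+\log d$. A one-round protocol that selects has $N\gtrsim\Gamma_1\log d$.*

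For $m\le s$ this gives $N\gtrsim d$, even without noise. The one-round bound applies to the selection stage of Ma et al. with any local selectors, because their heavy hitter reports do not depend on earlier messages.

For estimation, put $\tau^2=(k/N)^{R-1}$ when $k\ge2$, and define
$$
\mathsf E_R=\begin{cases}
\dfrac sN\left(k\tau^2+\sqrt s\,\sigma\tau+\sigma^2\right), & 2\le k\le s/2,\\[2mm]
N^{-2R}+\sigma N^{-R}+\sigma^2/N, & k=1,\\[1mm]
\dfrac{s^2\sigma^2}{N\,(m-s+1+\sigma\sqrt s)}, & k\le0,\ R=1,\\[3mm]
\dfrac{s^2\sigma^2}{Nm}, & k\le 0,\ R\ge2 .
\end{cases}
$$

**Theorem 2.3 (Estimation lower bound).** *Let $s\ge4$, $m\ge s/2$ and $N\ge s$. For every $R$-round protocol, even one that is told $S$, some $\beta\in\Omega$ satisfies*
$$\Pr\big(|\hat\beta-\beta|^2\ge c\,\mathsf E_R\big)\ge1/2 .$$

Consider $\sigma=1$ and $N\gtrsim s^2$, the scaling of Ma et al. The theorem shows that one round can reach their rate only if $m-s\gtrsim s$. At $m=s$, one round loses a factor $\sqrt s$.

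## 3 Matching Algorithms

Every user sends one bit. To *report* $x\in[-1,1]$, a user sends a random sign with mean $x\tanh(\varepsilon/2)$, which is $\varepsilon$-private. After rescaling, the report is unbiased for $x$ and bounded by $3/\varepsilon$. For complex $x$, half of a group reports the real part and half the imaginary part. We ignore rounding of group sizes.

### 3.1 Variable Selection

**Lemma 3.1 (List voting).** *Suppose the users hold i.i.d. subsets $\mathcal L$ of a finite set $\mathcal V$, each of size at most $L$. If $N\ge CL\eta^{-2}\log(2|\mathcal V|)$, one round estimates every $\Pr(v\in\mathcal L)$ within $\eta$, simultaneously with probability $0.9$.*

For $m>s$ and small noise, we use the following protocol.

**Algorithm 1 (Estimate, then select).**

1. Half of the users report $\mathbf 1\{|y_1|\le1\}$. The curator forms an estimate $\hat r$ of $|\beta|$ and sets $\delta=C/\sqrt N$.
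2. Each remaining user lists the $s$-sets $A$ for which $\|X_A\|\le C_0$ and $|y-X_Ab|\le C_0\sigma$ for some $b\in[-1,1]^s$ with $\big||b|-\hat r\big|\le\delta$.
3. Lists longer than $C(1+(\sigma+\delta)\Lambda)$ are emptied. The curator applies list voting and returns the winner.

**Theorem 3.2.** *In the setting of Theorem 2.2, one round selects if $N\ge C\Gamma_1\log d$, and two rounds select if $N\ge C\Gamma_2\log d$.*

To see where $2/3$ comes from, note that about $\Lambda$ wrong supports fit a user's data. For small $\sigma$, knowing $|\beta|$ within $N^{-1/2}$ leaves $\Lambda/\sqrt N$ of them. Voting can handle lists of length about $N$, so the balance is $N=\Lambda^{2/3}$. By Theorem 2.2, no further interaction improves this exponent.

For example, take $m=2s-1$ and $\sigma=1/d$. One round needs $N\asymp d\log d$, the same as with a single sample per user. Two rounds need only $d^{2/3}$, up to a logarithm.

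### 3.2 Coefficient Estimation

**Lemma 3.3 (Phase unwrapping).** *Let $|\theta|\le B$, $\ell=\log(2+B/\gamma)$ and $\zeta\le1/2$. Suppose that for each $0<\omega\le1/\gamma$ a user can form $Z_\omega$ with $|Z_\omega|\le1$ and $\mathbb EZ_\omega=A_\omega e^{i\omega\theta}$, where $A_\omega\ge1/4$. If $N\ge C\ell\log(2\ell/\zeta)$, one round gives $\hat\theta$ with*
$$\mathbb E[(\hat\theta-\theta)^2\mathbf 1_E]\lesssim\gamma^2/N$$
*for an event $E$ of probability at least $1-\zeta$.*

We apply this to a local estimate of each coordinate whose error is symmetric. Between rounds, the users replace $y$ by the residual $y-X\hat\beta$.

**Theorem 3.4.** *Let $S$ be known, $s\ge4$, $m\ge s/2$ and $N\ge Cs^2$. If $m\ge s$, assume also $\sigma>0$ and $N\ge Cs\log^2(2m/\sigma)$. Then an $R$-round protocol achieves $|\hat\beta-\beta|^2\le C\,\mathsf E_R$ with probability $2/3$, for every $\beta\in\Omega$.*

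*If $m\ge s$ and $\sigma=0$, one round achieves $e^{-c_sN/\log N}$ for large $N$.*

The case $k=1$ is special for a geometric reason. A noiseless user knows a $k$-dimensional plane through $\beta$, which meets about $h^{-k}$ cells of a grid of mesh $h$. Voting on cells suggests accuracy $N^{-1/k}$. This beats the accuracy $N^{-1/2}$ of averaging only when $k=1$.

### 3.3 Extension to Simultaneous Selection and Estimation

**Proposition 3.5.** *Let $m\ge4s$ and $\sigma>0$. Suppose a local selector recovers $S$ from $\lfloor m/2\rfloor$ samples with probability at least $3/4$. If $N\ge Cs(\log d+\log^2(2m/\sigma))$, then one round, with $S$ unknown, achieves $|\hat\beta-\beta|^2\le Cs^2\sigma^2/(Nm)$ with probability $2/3$. Here $C$ is absolute.*

In this regime, the advantage found by Ma et al. therefore needs no interaction.

## 4 Discussion

Near $m=s$, both stages of the select-then-estimate approach behave differently from the large-sample case. Selection can gain polynomially from a preliminary estimate. Estimation depends on the exact deficit $s-m$.

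Some gaps remain. The selection results fix $s$ and $m$, so they beat $d$ only at polynomially small noise, and the multi-round bounds differ by a factor $\log d$. At $m=s-1$ we do not determine the dependence on $s$. Our algorithms use the Gaussian design and search over all supports. The lower bounds apply to any model class containing this design.

## A Minimax Lower Bounds

### A.1 Two Tools

All our lower bounds use priors, so we may fix the public randomness. A *query* is a measurable function $f(X,y)$ with $|f|\le1$.

Let $Q_0$ be a channel's output law on some fixed data set. Relative to $Q_0$, the channel has density $1+2\varepsilon f_u(X,y)\in[1/e,e]$ at message $u$, where each $f_u$ is a query. For data laws $P,P'$, the $\chi^2$ divergence between the message laws is therefore at most
$$4e\,\varepsilon^2\int(\mathbb E_Pf_u-\mathbb E_{P'}f_u)^2\,Q_0(du).\tag{1}$$
The same bound holds for the KL divergence and the squared Hellinger distance.

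We also use Theorem 1.6 of Wei (2016). For $t>1$, the $l$-th smallest singular value of an $a\times a$ standard Gaussian matrix exceeds $Ctl/\sqrt a$ with probability at most $e^{-ctl}$.

Consequently, if $W$ is an $a\times b$ standard Gaussian matrix and $\max\{1,|a-b|\}\le K\le b$, the $K$-th smallest eigenvalue of $W^\top W$ satisfies
$$\mathbb E\lambda_K\lesssim K^2/\max\{a,b\}.\tag{2}$$
Indeed, if $a<b$, adding rows to make $W$ square only increases $\lambda_K$. If $a>b$, add columns. By interlacing, $\lambda_K$ is at most the $(K+a-b)$-th smallest eigenvalue for the square matrix.

### A.2 Selection

Take $s$ disjoint blocks of $d'=\lfloor d/s\rfloor$ coordinates. Form $S$ by choosing one uniform coordinate from each block. Independently, let $\beta_S=b$ have direction uniform on a small cap around $(1,\dots,1)/\sqrt s$, and length uniform on $[r_0,r_0+\delta]$, where $r_0=\frac34\sqrt s$. Choose the cap and $\delta_0$ so that $b\in[1/2,1]^s$ for all $\delta\le\delta_0$.

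The law $\pi$ of $b$ has density at most $C/\delta$, and
$$\pi(\text{any ball of radius }t)\lesssim\min\{t^{s-1},t^s/\delta\}.\tag{3}$$
Let $P^0_r$ be the data law in which $y\sim\mathcal N(0,(r^2+\sigma^2)I_m)$ is independent of $X$.

**Lemma A.1.** *For a query $f$, let $V(f)$ be the prior mean of $(\mathbb E_{S,b}f-\mathbb E^0_{|b|}f)^2$.*

1. *If $m>s$ and $\sigma>0$, then $V(f)\lesssim 1/d+1/((\sigma+\delta)\Lambda)$.*
2. *If $m=s$, $\sigma=0$ and $\delta\ge d^{-1/2}$, then $V(f)\lesssim1/d$.*

*Proof.* Let $\nu_1$ be the $\mathcal N(0,2s+2)$ density and $\nu=\nu_1^{\otimes m}$. Norms and likelihood ratios refer to the law under which $X$ is Gaussian and $y\sim\nu$ independently. Let $E_j$ integrate out column $j$, and define pointwise
$$f_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j\,f .$$
Then $f=\sum_Af_A$, $\sum_A\|f_A\|^2\le1$ and $|f_A|\le2^{|A|}$. Under the true law, columns outside $S$ are independent of everything else. Hence
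$$\mathbb E_{S,b}f-\mathbb E^0_{|b|}f=\sum_{\emptyset\ne A\subseteq S}\mathbb E_{S,b}f_A.\tag{4}$$
There are fewer than $2^s$ terms, so it suffices to bound the sum of their squares.

Let $\phi_t$ be the $\mathcal N(0,t^2)$ density and $x$ a standard Gaussian vector. If $|a|^2+t^2$ and $|a'|^2+t^2$ are at most $s+1$, then
$$\mathbb E_x\int\frac{\phi_t(v-x^\top a)\,\phi_t(v-x^\top a')}{\nu_1(v)}\,dv\lesssim\frac1{t+|a-a'|}.\tag{5}$$
To see this, put $Y=x^\top a+tz$ and $Y'=x^\top a'+tz'$ with independent standard $z,z'$. The left side is the density of $Y-Y'$ at zero, times $\mathbb E[1/\nu_1(Y)\mid Y-Y'=0]$. The conditional law of $Y$ is centred Gaussian with variance at most $s+1$, so the second factor is bounded.

*Proper subsets.* If $A\subsetneq S$, then $y$ equals $X_Ab_A$ plus independent noise of variance at least $1/4$. By (5) with $a=a'$, the likelihood ratio of $(X_A,y)$ has bounded norm. Thus $|\mathbb E_{S,b}f_A|\lesssim\|f_A\|$. Each non-empty $A$ lies in $S$ with probability at most $1/d'$, so these terms contribute $O(1/d)$.

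*The term $A=S$, part 1.* By (5), the likelihood ratios $L_b$ of $(X_S,y)$ satisfy $0\le\langle L_b,L_{b'}\rangle\lesssim(\sigma+|b-b'|)^{-m}$. Schur's test and (3) give
$$
\int\langle L_b,f_S\rangle^2\pi(db)\le\|f_S\|^2\sup_b\int\langle L_b,L_{b'}\rangle\,\pi(db')
\lesssim\|f_S\|^2\sum_{t=\sigma,2\sigma,4\sigma,\dots}\frac{\min\{t^{s-1},t^s/\delta\}}{t^m}.
$$
Since $m>s$, the sum is $O(\sigma^{s-m}/(\sigma+\delta))$. The average of $\|f_S\|^2$ over $S$ is at most $(d')^{-s}$, which proves part 1.

*The term $A=S$, part 2.* The variable $|\det X_S|$ is a product of independent $\chi_1,\dots,\chi_s$ variables. As $\chi_1$ has bounded density and $\mathbb E\chi_j^{-1}<\infty$ for $j\ge2$, the event $E=\{|\det X_S|\ge d^{-1/2}\}$ fails with probability $O(d^{-1/2})$. Cauchy–Schwarz and $\mathbb E[1/\nu(X_Sb)]\lesssim1$ give
$$(\mathbb E_{S,b}f_S)^2\lesssim1/d+\mathbb E\big[\mathbf 1_E\,f_S(X_S,X_Sb)^2\,\nu(X_Sb)\big].$$
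Integrate over $b$ and substitute $y=X_Sb$. The last term becomes at most $C\delta^{-1}\sqrt d\,\|f_S\|^2$. Its average over $S$ is $O(d^{1-s})=O(1/d)$. ∎

**Proof of Theorem 2.2.** By (1), the transcript carries $O(N)$ information about $S$. Fano's inequality gives $N\gtrsim\log d$, which settles the case $\Lambda\le1$.

Suppose $m>s$ and $\Lambda>1$. Write $\mathbb U_{S,b}$ and $\mathbb U^0_r$ for the transcript laws under the true data law and under $P^0_r$.

For one round, take $\delta=\delta_0$. The channels are fixed, so (1) and Lemma A.1 give
$$I(S;\text{transcript}\mid b)\le\mathbb E\,\mathrm{KL}(\mathbb U_{S,b}\,\|\,\mathbb U^0_{|b|})\lesssim N(1/d+1/\Lambda).$$
Fano's inequality proves the one-round bound.

For any number of rounds, compare with $\mathbb U^0_{r_0}$. The total variation distance between $P^0_{|b|}$ and $P^0_{r_0}$ is $O(\delta)$. In the chain rule for $\mathrm{KL}(\mathbb U^0_{r_0}\|\mathbb U_{S,b})$, the history is drawn from $\mathbb U^0_{r_0}$, so each channel is independent of $(S,b)$. Lemma A.1 therefore applies to every term:
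$$\mathbb E\,\mathrm{KL}(\mathbb U^0_{r_0}\,\|\,\mathbb U_{S,b})\lesssim N\Big(\delta^2+\frac1d+\frac1{(\sigma+\delta)\Lambda}\Big).$$
Under $\mathbb U^0_{r_0}$ the output equals $S$ with probability at most $(d')^{-s}$. By Pinsker's inequality, the left side is at least a constant for a protocol that selects. Taking $\delta=\delta_0\Lambda^{-1/3}$ gives $N\gtrsim\min\{d,\Lambda^{2/3}\}$. Letting $\delta\to0$ gives $N\gtrsim\min\{d,\sigma\Lambda\}$.

If $m\le s$, we may assume $m=s$ and $\sigma=0$, since users can discard samples and add noise. The same two arguments, with $\delta=d^{-1/2}$ and part 2 of the lemma, give $N\gtrsim d\log d$ and $N\gtrsim d$ respectively. ∎

### A.3 Estimation

The support is known and the other columns are uninformative, so take $d=s$. Assume $\sigma>0$ until the last paragraph.

We write priors as $\psi^2$, with $\psi\in H^1(\mathbb R^s)$ real and $\|\psi\|=1$. The Fourier transform is unitary, with $\widehat{\nabla g}=i\xi\hat g$. For a query $f$, put
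$$F(\beta)=\mathbb E_zf(X,X\beta+\sigma z),\qquad p=\mathbb E_XF,\qquad G=\psi F.$$
The function $F$ is smooth, bounded by one, and constant along $\ker X$. Moreover $\nabla F=X^\top g/\sigma$, where $g=\mathbb E_z[zf]$ has $|g|\le1$.

**Lemma A.2 (Averaging over the design).** *Let $\|\nabla\psi\|\le T$.*

1. *We have $|\nabla p|^2\le m/\sigma^2$.*
2. *For an integer $K$ with $\max\{3,|k|\}\le K\le s$, we have $\|\psi\nabla p\|^2\lesssim T^2/K+K/\sigma^2$. The second term can be omitted if $K=k$.*
3. *If $k=1$, then $\|\psi\nabla p\|^2\le C_s(1+\sigma^2T^2)\,T/\sigma$.*
4. *If $k\in\{1,2\}$ and $\hat\psi$ vanishes for $|\xi|>T$, then $\int|\xi|^k|\widehat{\psi p}|^2\lesssim T^k$.*

*Proof.* **Part 1.** For a unit vector $v$, we have $(v^\top\nabla p)^2\le\mathbb E|Xv|^2/\sigma^2=m/\sigma^2$.

**Part 2.** Let $M$ project onto the $K$ lowest eigenvectors of $X^\top X$. It is a uniformly random projection of rank $K$. Pointwise in $\beta$,
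$$\mathbb E|M\nabla F|^2\le a:=\mathbb E\lambda_K/\sigma^2.$$
By (2), $a\lesssim K^2/(s\sigma^2)$, and $a=0$ if $K=k$. With $D=I-\frac sKM$,
$$\psi\nabla p=\mathbb E[D\nabla G]-\mathbb E[FD]\,\nabla\psi+\tfrac sK\,\psi\,\mathbb E[M\nabla F].\tag{6}$$

Fix unit vectors $e,v$. The variable $B=|Me|^2$ has the $\mathrm{Beta}(\frac K2,\frac{s-K}2)$ law (and equals one if $K=s$). Hence
$$\mathbb EB=\frac Ks,\qquad\operatorname{Var}B\le\frac{2K}{s^2},\qquad\mathbb EB^{-1}=\frac{s-2}{K-2}.$$
Given $B$, we have $Me=Be+\sqrt{B(1-B)}\,e'$ with $e'$ uniform on the unit sphere of $e^\perp$. Therefore
$$\mathbb E[(v^\top De)^2\mid B]\le\Big(1-\frac{sB}K\Big)^2+\frac{2sB}{K^2},$$
and so
$$\mathbb E(v^\top De)^2\le\frac4K,\qquad\mathbb E\frac{(v^\top De)^2}{|Me|^2}\le\frac{8s}{K^2}.\tag{7}$$

We bound each term of (6) by testing against $v$ and applying Cauchy–Schwarz in $X$. The second term has squared norm at most $4T^2/K$, by (7). The third has squared norm at most $sa/K$, since $\mathbb E|Mv|^2=K/s$.

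For the first term, (7) gives at each frequency
$$\big|\mathbb E[D\xi\,\hat G(\xi)]\big|^2\le\frac{8s}{K^2}\,\mathbb E\big[|M\xi|^2|\hat G(\xi)|^2\big].$$
By Plancherel, its squared norm is at most
$$\frac{8s}{K^2}\,\mathbb E\|M\nabla G\|^2\le\frac{16s}{K^2}\Big(\frac KsT^2+a\Big).$$
The total is $O((T^2+sa)/K)$, as required.

**Parts 3 and 4.** Now let $M$ project onto $\ker X$. For any positive weight $w=w(\xi,X)$,
$$|\widehat{\psi p}(\xi)|^2\le\mathbb E[w^{-1}]\;\mathbb E\big[w|\hat G(\xi)|^2\big].\tag{8}$$
The variable $\sqrt s\,|M\xi|/|\xi|$ is distributed as the length of the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt s$. Since $k\le2$ and $s\ge4$, these coordinates have density bounded by an absolute constant.

For part 3, take $w=|M\xi|^2/T^2+\sigma^2|\xi|^2$. The density bound gives $\mathbb Ew^{-1}\le C_sT/(\sigma|\xi|^2)$. Since $M\nabla G=FM\nabla\psi$,
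$$\mathbb E\int w|\hat G|^2\le1+2\sigma^2T^2+2\,\mathbb E\|X\|^2.$$
Thus (8) gives the stated bound for $\|\nabla(\psi p)\|^2$. Subtracting $p\nabla\psi$ costs $O(T^2)$, which is absorbed.

For part 4, take $w=1+s^2|M\xi|^4/T^4$. The density bound gives $\mathbb Ew^{-1}\lesssim(T/|\xi|)^k$. The Laplacian along $\ker X$ commutes with multiplication by $F$, and $\mathbb E|M\xi|^4\le8|\xi|^4/s^2$. Hence $\mathbb E\int w|\hat G|^2\le9$. Apply (8). ∎

Fix a radius $\rho$. Let $\mathcal P_r(T)$ be the supremum of the Bayes probability of $|\hat\beta-\beta|\le\rho$. The supremum is over $r$-round protocols with at most $n$ users and over priors with $\|\nabla\psi\|\le T$.

**Lemma A.3 (Removing a round).** *We have $\mathcal P_0(T)\le2\rho T/s$. For $\eta\in(0,1)$,*
$$\mathcal P_r(T)\le\mathcal P_{r-1}(T')+\eta,\qquad T'^2=C_\eta(T^2+N\mathcal I),$$
*where $\mathcal I$ may be any of the following:*

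- *(a) $m/\sigma^2$;*
- *(b) $T^2/K+K/\sigma^2$, for an integer $K$ with $\max\{3,|k|\}\le K\le s$;*
- *(c) $T^2/k$ if $k\ge2$, or $NT^2$ if $k=1$;*
- *(d) $C_s(1+\sigma^2T^2)T/\sigma$ if $k=1$.*

*Proof.* For a centre $b$, the vector field $W(x)=(x-b)/\max\{|x-b|,\rho\}$ has $|W|\le1$. Its divergence is non-negative, and equals $s/\rho$ on the ball of radius $\rho$. The prior mass of that ball is therefore at most $\frac\rho s\int\psi^2\operatorname{div}W\le2\rho T/s$.

Let $q(u\mid\beta)$ be the density of the first-round messages, and put $\Psi(\beta,u)=\psi(\beta)\sqrt{q(u\mid\beta)}$. Given $u$, what remains is an $(r-1)$-round protocol with prior $\psi_u^2$, where $\psi_u=\Psi(\cdot,u)/\|\Psi(\cdot,u)\|$. The users' scores are independent and centred given $\beta$, so
$$\mathbb E\|\nabla\psi_u\|^2=\iint|\nabla_\beta\Psi|^2\le T^2+eN\sup_f\|\psi\nabla p\|^2.$$
Markov's inequality and parts 1–3 of Lemma A.2 prove every case except (c) with $k\in\{1,2\}$.

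For that case we truncate in frequency. Suppose a unit-norm $\psi$ has Fourier mass $\theta$ outside a centred ball. Removing that part and renormalizing gives a real $\tilde\psi$ with
$$\mathrm{TV}(\psi^2,\tilde\psi^2)\le\tfrac12\|\psi-\tilde\psi\|\,\|\psi+\tilde\psi\|=\sqrt\theta .$$
So truncation changes a success probability by at most $\sqrt\theta$, a bound that is trivial when $\theta=1$. At a cost of $\eta/2$, we may therefore assume that $\hat\psi$ vanishes beyond radius $\bar T=2T/\eta$.

Let $h\sim\mathcal N(0,t^2I)$ and $\partial_hg=g(\cdot+h)-g$. By Plancherel,
$$\mathbb E\|\partial_hg\|^2\asymp\int\min\{1,t^2|\xi|^2\}\,|\hat g|^2.\tag{9}$$
We have $\psi\,\partial_hp=\partial_h(\psi p)-p(\cdot+h)\,\partial_h\psi$ and $\min\{1,x^2\}\le x^k$ for $x\geq0$. Part 4 of Lemma A.2 therefore gives $\mathbb E\|\psi\,\partial_hp\|^2\lesssim(t\bar T)^k$.

Next, $\partial_h\Psi=\sqrt{q(u\mid\cdot+h)}\,\partial_h\psi+\psi\,\partial_h\sqrt q$. Squared Hellinger distance is subadditive over users, so (1) yields
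$$\mathbb E\iint|\partial_h\Psi|^2\lesssim N(t\bar T)^k.$$
By (9), the expected Fourier mass of $\psi_u$ beyond radius $1/t$ is $O(N(t\bar T)^k)$. Take $1/t=C_\eta N^{1/k}T$ and truncate every $\psi_u$ at that radius. The expected cost is at most $\eta/2$, and the truncated functions have gradient norm at most $1/t$. ∎

**Proof of Theorem 2.3.** Start from $\psi=\prod_j2\sin(2\pi(\beta_j-\frac12))$ on $[1/2,1]^s$, for which $T_0^2=4\pi^2s$. Apply Lemma A.3 $R$ times with $\eta=1/(4R)$, obtaining $T_1,\dots,T_R$. The success probability at radius $s/(8T_R)$ is at most $1/2$. So each choice of bounds gives a squared error of order $s^2/T_R^2$, and it suffices to obtain the largest term of $\mathsf E_R$.

*The noise term.* Using (a) in every round gives $T_R^2\lesssim Nm/\sigma^2$, and hence error $s^2\sigma^2/(Nm)$.

*The case $k\ge2$.* Using (c) for $R-1$ rounds gives $T:=T_{R-1}\asymp\sqrt s/\tau$. Using (c) once more gives error $sk\tau^2/N$.

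The middle term of $\mathsf E_R$ is largest only if $\kappa=\sigma\sqrt s/\tau$ lies in $[k,s]$. In that case use (b) in the last round, with $K=\max\{3,\lceil\kappa\rceil\}$. Since $\sigma T\asymp\kappa\le N$, we get $T_R^2\lesssim NT/\sigma$. The error is of order $s^{3/2}\sigma\tau/N$.

*The case $k=1$.* Using (c) gives $T_r\asymp N^r$, and hence error $N^{-2R}$. The middle term is largest only if $\sigma\le N^{1-R}$. Then $\sigma T_{R-1}\lesssim1$, and (d) in the last round gives $T_R^2\lesssim N^R/\sigma$.

*The case $k\le0$, $R=1$.* Put $l=m-s+1+\sigma\sqrt s$. If $l>s$, then $m\le2l$ and the noise term suffices. Otherwise use (b) with $K=\max\{3,\lceil l\rceil\}$. Since $s\sigma^2\le l^2$, we get $T_1^2\lesssim Nl/\sigma^2$.

*Zero noise.* Only $k\ge1$ needs proof. Given $X$, the vector $X\beta$ almost surely has a density under the initial prior. Continuity of translations in $L^1$ shows that, as $\sigma\downarrow0$, each $p$ converges in prior mean to its noiseless version. Relative to a fixed probability law, the transcript density is a product of $n$ bounded factors of the form $1+2\varepsilon p$. By dominated convergence, the Bayes success probability of a fixed protocol converges too. Since $\mathsf E_R$ increases with $\sigma$, the bound passes to the limit. ∎

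## B Variable Selection

**Proof of Lemma 3.1.** Pad each list with dummy elements to a common odd length $L'\le L+1$. Give each user independent public random signs $h(v)$. The user reports the majority of $h$ over the padded list.

The report times $h(v)$ has mean $c_{L'}\Pr(v\in\mathcal L)$, where
$$c_{L'}=2^{1-L'}\binom{L'-1}{(L'-1)/2}\gtrsim L^{-1/2}.$$
Hoeffding's inequality and a union bound finish the proof. ∎

**Proof of Theorem 3.2.** First, $N\ge Cd\log d$ always suffices in one round. Apply Lemma 3.1 to $\mathcal L=\{j:X_{1j}y_1>0\}$. The inclusion probability is $1/2$ off $S$. On $S$ it differs from $1/2$ by
$$\pi^{-1}\arcsin\big(|\beta_j|/\sqrt{|\beta|^2+\sigma^2}\big)\gtrsim1.$$

It remains to treat $\Lambda\le d^{3/2}$. Then $m>s$ and $\sigma^{m-s}\le d^{-1/2}$. We analyse Algorithm 1.

The probability of $|y_1|\le1$ is a function of $|\beta|\in[\sqrt s/2,\sqrt s]$ whose derivative is bounded away from zero. Inverting it gives $\big|\hat r-|\beta|\big|\le\delta$ with probability $0.9$. Condition on such an $\hat r$. For large $C_0$, a user lists $S$ with probability at least $0.95$.

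Let $A\ne S$ and $\sigma>0$. The admissible vectors $b$ have a $\sigma$-net of size $O((\sigma+\delta)\sigma^{-s})$. If $A$ is listed, some net point satisfies $|y-X_Ab|\le2C_0\sigma$. For $j\in S\setminus A$, the vector $y-X_Ab$ contains the independent summand $\beta_jX_j$, so its density is bounded. Therefore
$$\Pr(A\text{ is listed})\lesssim(\sigma+\delta)\,\sigma^{m-s}.$$
For $\sigma=0$ this probability is zero, because $y$ almost surely lies outside the span of $X_A$.

The expected number of wrong sets is thus $O((\sigma+\delta)\Lambda)$. By Markov's inequality, $S$ remains listed after step 3 with probability at least $0.9$. For large $d$, each other set is listed with probability at most $0.1$. Lemma 3.1 identifies $S$ once
$$N\ge C\big(1+\sigma\Lambda+\Lambda/\sqrt N\big)\log d .$$
This holds when $N\ge C'(1+\sigma\Lambda+\Lambda^{2/3})\log d$.

For one round, omit step 1 and the constraint on $|b|$. The same calculation applies with $\delta$ replaced by one, and gives $N\ge C(1+\Lambda)\log d$. ∎

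## C Coefficient Estimation

### C.1 Phase Unwrapping and Local Estimates

**Proof of Lemma 3.3.** Use frequencies $\omega_l=2^{l-l^*}/\gamma$ for $0\le l\le l^*$, where $l^*\ge1$ is least with $\omega_0B\le1$. Assign half of the users to $\omega_{l^*}$ and divide the rest equally.

Let $E$ be the event that every empirical mean is within $1/10$ of its expectation. Hoeffding's inequality gives $\Pr(E)\ge1-\zeta$. On $E$, every phase is correct within $1/2$.

Starting from $\hat\theta_{-1}=0$, let $\hat\theta_l$ be the point nearest $\hat\theta_{l-1}$ that has the observed phase at $\omega_l$. By induction, $\omega_l|\hat\theta_{l-1}-\theta|\le1$ on $E$, so the correct branch is chosen. The final error is at most $C\gamma$ times the error of the last empirical mean, whose variance is $O(1/N)$. ∎

In the rest of this appendix $d=s$, except in Appendix C.3.

**Lemma C.1.** *Let $|\beta|^2\le st^2$, and let $K$ be an integer with $\max\{1,|k-1|\}\le K\le m$. A user can estimate any $\beta_j$ with a symmetric error that is at most $\gamma/2$ in size with probability $0.9$, where*
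$$\gamma^2=C(Kt^2/s+\sigma^2/K).$$
*The first term can be omitted if $K=m-s+1$.*

*Proof.* Write $y=x\beta_j+X'\beta'+\sigma z$, where $x$ is column $j$. Let $\Pi$ project onto the $K$ lowest eigenvectors of $X'X'^\top$, and take $\tilde\beta_j=x^\top\Pi y/|\Pi x|^2$. The error is
$$e^\top(X'\beta'+\sigma z)/|\Pi x|.$$
Given $(X',z)$, the unit vector $e$ is uniform in the range of $\Pi$ and independent of $|\Pi x|^2\sim\chi^2_K$. So the error is symmetric.

Rotation invariance gives
$$\mathbb E[X'\beta'\beta'^\top X'^\top\mid X'X'^\top]=\frac{|\beta'|^2}{s-1}X'X'^\top.$$
The numerator therefore has second moment at most $2t^2\,\mathbb E\lambda_K+\sigma^2$. Apply (2), Markov's inequality and $\Pr(\chi^2_K\ge cK)\ge0.95$. If $K=m-s+1$, then $\lambda_K=0$. ∎

### C.2 Proof of Theorem 3.4

Assign $n/(Rs)$ users to each coordinate in each round. The variable $Z_\omega=e^{i\omega\tilde\beta_j}$ satisfies Lemma 3.3, with $A_\omega\ge0.9\cos(1/2)-0.1>1/2$. Take $\zeta=1/(6Rs)$. By Markov's inequality, one round gives
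$$|\hat\beta-\beta|^2\lesssim s^2\gamma^2/N\tag{10}$$
with probability $1-1/(3R)$. Passing to residuals gives the same model with parameter $\beta-\hat\beta$.

**The case $k\ge2$.** Take $K$ to be $\lceil\sigma\sqrt s/t\rceil$ clipped to $[k,m]$. Then $\gamma^2\asymp(kt^2+\sqrt s\,\sigma t+\sigma^2)/s$. With $B=\sqrt s\,t$ we have $\ell\lesssim\log s$, so $N\ge Cs^2$ suffices for Lemma 3.3.

Starting from $t_0=1$, (10) bounds the squared error after round $r$ by $st_r^2$, where
$$t_{r+1}^2=\frac CN\big(kt_r^2+\sqrt s\,\sigma t_r+\sigma^2\big)\lesssim\frac kNt_r^2+\frac{\sigma^2}s.$$
Hence $t_{R-1}\lesssim\tau+\sigma/\sqrt s$. Substituting this into the recursion once more gives $st_R^2\lesssim\mathsf E_R$.

**The case $k\le0$.** Take $t=B=1$ and $K=\max\{m-s+1,\lceil\sigma\sqrt s\rceil\}$. Lemma C.1 gives $\gamma^2\asymp\sigma^2/(m-s+1+\sigma\sqrt s)$, and $\ell\lesssim\log(2m/\sigma)$. Thus (10) gives $\mathsf E_1$. For $m\ge2s$ this is already of order $\mathsf E_2$.

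For $m<2s$, the first round leaves $t^2\le C\sigma^2/s$. A second round with $K=m$ has $\gamma^2\asymp\sigma^2/m$ and gives $\mathsf E_2$.

If $\sigma=0$, the local estimate is exact. Lemma 3.3 then permits $\gamma=e^{-c_sN/\log N}$.

**The case $k=1$.** Suppose $|\beta|\le t$. We show that one round achieves
$$|\hat\beta-\beta|^2\lesssim t^2/N^2+\sigma t/N+\sigma^2/N.\tag{11}$$
It suffices to treat $(\beta_1,\beta_2)$ and to cover the other coordinates by pairs, using separate users.

*Reduction to a line.* Project the data onto the direction orthogonal to columns $3,\dots,s$. This leaves one observation $x_1\beta_1+x_2\beta_2+\sigma z$, with $x_1,x_2,z$ independent standard Gaussians.

Keep the observation only if $|x_1|\ge1$ and $a=x_2/x_1\in[-1,1]$. Use rejection sampling to make $a$ uniform. Divide by $x_1$ and add Gaussian noise to restore the variance $\sigma^2$. With an absolute probability $c_0>0$, the user now holds
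$$a\sim\mathrm{Unif}[-1,1],\qquad v=\beta_1+a\beta_2+\sigma z',$$
where $z'$ is standard Gaussian and independent of $a$.

*Reports at one frequency.* Fix $\omega\le1/\sigma$. Assign each user one of the intervals $[0,1]$ and $[-1,0]$, whose centres are $\pm1/2$. Divide the interval into $H=\lceil\omega t\rceil$ equal cells with centres $a_j$, and give the user independent public signs $h_j$. The user reports $h_je^{i\omega v}$ if it kept its observation and $a$ lies in cell $j$. Otherwise it reports zero.

Suppose the curator has an estimate $b$, independent of these reports, such that $\Delta=(\beta_1,\beta_2)-b$ has $\omega|\Delta|\le1$. The curator multiplies each report by $\sum_jh_je^{-i\omega(b_1+a_jb_2)}$. The product has variance $O(H/\varepsilon^2)$ and mean $Ae^{i\omega(\Delta_1\pm\Delta_2/2)}$, where
$$A=\frac{c_0}2\,e^{-\omega^2\sigma^2/2}\;\frac{\sin(\omega\beta_2/2H)}{\omega\beta_2/2H}\;\frac1H\sum_j\cos\big(\omega(a_j\mp\tfrac12)\Delta_2\big)\ \ge c .$$
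Both phases lie in $[-3/2,3/2]$, and together they determine $\Delta$. With $N'/\varepsilon^2$ users, Chebyshev's inequality gives an updated error
$$\omega|\Delta_{\rm new}|\le C\sqrt{H/(N'\zeta)}\tag{12}$$
with probability $1-\zeta$, provided the right side is at most $1/2$.

*Combining frequencies.* Put $\omega^*=\min\{c_1N/t,1/\sigma\}$. Use $\omega_l=2^{l-l^*}\omega^*$ for $0\le l\le l^*$, where $l^*\ge0$ is least with $\omega_0t\le1$. Then $H_l\le2\cdot2^{l-l^*}H_{l^*}$.

Give level $l$ the shares $N_l=c\,2^{(l-l^*)/2}N$ and $\zeta_l=c\,2^{(l-l^*)/2}$, with $c=c(s,R)$ small enough for the budgets on users and failure probability. The right side of (12) is then $O(\sqrt{H_{l^*}/N})$ at every level. This is at most $1/2$ for small $c_1$ and large $N$.

The curator decodes the levels in order, starting from $b=0$. No report depends on $b$, so this takes a single round. The final squared error is $O(H_{l^*}/(N\omega^{*2}))$, which gives (11).

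*Iteration.* By (11), the error radius satisfies $t_{r+1}\lesssim t_r/N+\sigma$. Hence $t_{R-1}\lesssim N^{1-R}+\sigma$, and one more application of (11) gives $\mathsf E_R$. ∎

### C.3 Proof of Proposition 3.5

Each user computes a local support estimate $\hat S$ from half of its samples. Half of the users vote with the list $\{\hat S\}$. By Lemma 3.1, the curator finds $S$ with probability $0.9$.

Each other user is assigned a rank $j\le s$, a frequency $\omega$, and independent public signs $h(A)$ indexed by $s$-sets. It runs least squares on $\hat S$ with its remaining samples. It reports $h(\hat S)e^{i\omega\tilde\beta}$, where $\tilde\beta$ is the fitted coefficient of the $j$-th smallest index in $\hat S$.

Afterwards, the curator multiplies the report by $h(S)$. The product is distributed as a report of
$$Z_\omega=h(S)h(\hat S)e^{i\omega\tilde\beta}.$$
The event $\hat S\ne S$ contributes zero to the mean of $Z_\omega$. Given $\hat S=S$, the remaining samples still follow the model. Least squares is then the estimator of Lemma C.1 for these $\lceil m/2\rceil$ samples, with $K=\lceil m/2\rceil-s+1\ge m/4$.

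Thus Lemma 3.3 applies with $\gamma^2\asymp\sigma^2/m$, $B=1$ and $A_\omega\ge3/8$. The bound follows as in (10). No message depends on another, so the protocol has one round. ∎
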